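# How far into the tail is the high dimensional randomization test exact?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sign-flip randomization test for a high dimensional mean is known to be asymptotically exact at a fixed level, even for asymmetric data. We ask when the ratio of its size to its level still tends to one at the level $e^{-L}$, where $L=o(n)$ and $n$ is the sample size. The data are linear transforms of independent coordinates satisfying a Poincaré inequality, for example log-concave ones, and the dimension is arbitrary. We prove that the ratio tends to one if $L\le(1-\delta)r/4$, where $r=\operatorname{tr}(\Sigma^2)/\lambda_1^2$ is the effective rank of the covariance matrix, and also if $L=o(n^{1/3})$. Thus, when $r$ is at least of order $n$, the test is asymptotically exact at every level $e^{-o(n)}$. For every spectrum with $\lambda_2/\lambda_1$ bounded away from one, we find an explicit critical value $L_c$. The ratio tends to one if $L\le(1-\delta)L_c$. If $L\ge(1+\delta)L_c$ and $L/n^{1/3}\to\infty$, one skewed principal component can make it diverge. In particular, neither the constant $1/4$ nor the exponent $1/3$ can be improved.

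*Keywords:* Effective rank, High dimension, Moderate deviation, Multiple testing, Randomization test

## 1. Introduction

Let $X_1,\dots,X_n$ be iid random vectors in $\mathbb R^p$ with mean $\mu$ and covariance matrix $\Sigma$, and consider the hypothesis $H_0:\mu=0$. Building on Bai and Saranadasa (1996) and Chen and Qin (2010), Wang and Xu (2019) proposed to calibrate

$$T(X_1,\dots,X_n)=\sum_{j<i}X_i^TX_j \tag{1}$$

by random sign changes. This test is valid in finite samples for symmetric data. They showed that at a fixed level it remains asymptotically exact without symmetry, whether or not $\Sigma$ has spiked eigenvalues. Wang and Xu (2022) gave a two-sample analogue for arbitrary covariances, again at a fixed level.

Wang and Xu (2019) suggested that the real advantage of their test may lie in multiple testing. There it is used at a very small level $\alpha=e^{-L}$, and what matters is the ratio of its size to $\alpha$. This paper asks how large $L$ can be before asymmetry distorts that ratio, and how the answer depends on $\Sigma$.

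For univariate $t$ statistics, Fan et al. (2007) showed that normal calibration is accurate for $L=o(n^{1/3})$, and that bootstrap calibration of bounded data is accurate for $L=o(n^{1/2})$. The first limit is caused by skewness (Wang, 2005). In fixed dimension the range $o(n^{1/3})$ reappears for Hotelling's statistic (Liu and Shao, 2013) and for quadratic forms, where it is optimal (Fang et al., 2023). Fang and Koike (2023) gave multivariate bounds with explicit dependence on the dimension. The recent relative error bounds in arXiv:2612.11551 and arXiv:2612.20356 concern rectangles and maxima. We know of no earlier bound on the relative size error of the randomization test based on (1).

Our main finding is that high dimension removes the barrier at $n^{1/3}$. The range of validity grows linearly in the effective rank of $\Sigma$, all the way to $L=o(n)$. Since the $p$-value is never below $2^{1-n}$, no range can extend beyond order $n$. For a separated leading eigenvalue, we locate the transition with its exact constant. These results assume independent coordinates with a Poincaré inequality, which is stronger than the moment condition of Wang and Xu (2019).

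Section 2 defines the test and the model. Section 3 states the results, and Section 4 applies them to simultaneous tests. The proofs are in the Appendices.

## 2. Test Procedure

Let $\epsilon_1,\dots,\epsilon_n$ be iid Rademacher variables independent of the data. The test rejects $H_0$ at level $\alpha$ when $\hat p\le\alpha$, where

$$\hat p=\Pr\big(T(\epsilon_1X_1,\dots,\epsilon_nX_n)\ge T(X_1,\dots,X_n)\mid X_1,\dots,X_n\big). \tag{2}$$

We work under $H_0$ and assume

$$X_i=\Gamma Z_i,\qquad i=1,\dots,n. \tag{3}$$

Here $\Gamma$ is a nonzero $p\times m$ matrix, and $Z_i=(z_{i1},\dots,z_{im})^T$ are iid vectors with independent coordinates of mean $0$ and variance $1$. Each coordinate has a density and satisfies

$$\operatorname{Var}g(z_{ij})\le K\,\mathrm E\,g'(z_{ij})^2\quad\text{for all locally Lipschitz square integrable }g. \tag{4}$$

The constant $K$ is fixed, while $p$, $m$, $\Gamma$ and the coordinate distributions may depend on $n$. Every standardized log-concave distribution satisfies (4) with $K=12$ (Bobkov, 1999). This covers the normal, Gamma and $\chi^2_6$ innovations in the simulations of Wang and Xu (2019).

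Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma=\Gamma\Gamma^T$, and let

$$f(x)=\frac12\Big\{\frac{x}{1-x}+\log(1-x)\Big\}=\frac12\sum_{j\ge2}\Big(1-\frac1j\Big)x^j,\qquad 0\le x<1 .$$

Define

$$r=\frac{\operatorname{tr}(\Sigma^2)}{\lambda_1^2},\qquad L_\Sigma(b)=\sum_{k\ge1}f\Big(\frac{b\lambda_k}{\lambda_1}\Big)\quad(0<b<1),\qquad L_c=\sum_{k\ge2}f\Big(\frac{\lambda_k}{\lambda_1}\Big), \tag{5}$$

the last when $\lambda_2<\lambda_1$. The condition of Bai and Saranadasa (1996) for asymptotic normality of $T$ is $r\to\infty$.

## 3. Asymptotic properties

**Theorem 1.** *Assume (3), (4) and $0<L=o(n)$. Suppose that either*

(i) *$L\le L_\Sigma(b)$ for a constant $b<1$, or*

(ii) *$L=o(n^{1/3})$.*

*Then*

$$\sup_{e^{-L}\le\alpha\le1}\Big|\frac{\Pr(\hat p\le\alpha)}{\alpha}-1\Big|\to0. \tag{6}$$

Part (i) is the main result. Part (ii) shows that the fixed dimension range is available for every $\Sigma$. The next theorem is a converse.

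**Theorem 2.** *Suppose $\lambda_2\le\theta\lambda_1$ for a constant $\theta<1$. Let $\Gamma=\operatorname{diag}(\lambda_1^{1/2},\dots,\lambda_p^{1/2})$ in (3). Let $z_{i1}$ have a fixed distribution satisfying (4) with third moment $\gamma\ne0$, and let the other coordinates be normal. If $L=o(n)$, $L/n^{1/3}\to\infty$ and $L\ge(1+\delta)L_c$ for a constant $\delta>0$, then*

$$\log\frac{\Pr(\hat p\le e^{-L})}{e^{-L}}\ \ge\ (1-o(1))\,\frac{|\gamma|\,\{2(L-L_c)\}^{3/2}}{3\sqrt n}\ \to\ \infty .$$

**Corollary 1.** *Assume (3), (4) and $L=o(n)$, and fix $\delta\in(0,1)$.*

(i) *If $L\le(1-\delta)r/4$, then (6) holds.*

(ii) *If $\lambda_2\le\theta\lambda_1$ for a constant $\theta<1$ and $L\le(1-\delta)L_c$, then (6) holds.*

(iii) *Let $r_n\ge1$ be any sequence. If $L\ge(1+\delta)r_n/4$ and $L/n^{1/3}\to\infty$, there are models satisfying (3) and (4), with $r=r_n$, for which $e^L\Pr(\hat p\le e^{-L})\to\infty$.*

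So, for a spectrum with $\lambda_2\le\theta\lambda_1$ and $n^{1/3}\ll L_c\ll n$, the guarantee ends sharply at $L=L_c$.

**Remark 1.** The transition can be read as follows. A null sample with a $p$-value near $e^{-L}$ has an unusually long mean vector. Below $L_c$, the excess length is shared among many principal components, and their cubic corrections cancel. Above $L_c$, the first component takes all of the surplus $L-L_c$, and its skewness acts as in one dimension.

**Remark 2.** For a moving average of fixed order, $r$ is of order $p$. If $p/n$ is bounded below, (6) therefore holds for every $L=o(n)$, also with skewed innovations. The normal critical value has a much shorter range. For $X_i\sim N(0,I_p)$, $T$ is a sum of $p$ iid terms with skewness tending to $2\sqrt2$. By Cramér's expansion, that critical value loses relative accuracy at $L\asymp p^{1/3}$, even when the variance is known.

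The proof of Theorem 1(i) writes a quadratic exponential tilt as a truncated Gaussian mixture of linear tilts, as Fang et al. (2023) did in fixed dimension. We apply it jointly to the observed statistic and two randomized copies. We must also exclude samples, of probability comparable to $\alpha$, whose randomization quantile is too small. For this we adapt the convexity and concentration argument of Talagrand (2003) for spin glass partition functions, and localize it by an exchangeable pair identity of Stein's type.

## 4. Simultaneous tests

In practice (2) is replaced by $\tilde p=(1+\#\{j\le J:T_j^*\ge T\})/(J+1)$, where $T_1^*,\dots,T_J^*$ are computed from independent sign vectors. Suppose that $N$ hypotheses are each tested at the Bonferroni level $\alpha_0/N$, with $\alpha_0\in(0,1)$ fixed. Put $L=\log(N/\alpha_0)$.

**Corollary 2.** (i) *Suppose the data for every true null hypothesis satisfy the conditions of Theorem 1, with the same $K$ and $b$. Then the familywise error rate is at most $\alpha_0+o(1)$. This holds under arbitrary dependence between the tests, both for $\hat p$ and for $\tilde p$ with any $J$.*

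(ii) *If the $N$ data sets are independent and satisfy the conditions of Theorem 2 with a common distribution, the familywise error rate based on $\hat p$ tends to one.*

Thus, if all the tests have effective rank at least $r$ and $r=o(n)$, randomization can calibrate $\exp\{(1-\delta)r/4\}$ of them.

## 5. Concluding Remark

We have determined how far into the tail the test of Wang and Xu (2019) stays exact without symmetry, in terms of the effective rank and, for a separated leading eigenvalue, in terms of the whole spectrum. Some cases remain open. We do not treat $L\asymp n$ or the window $L=(1+o(1))L_c$. When $\lambda_2/\lambda_1\to1$, we have only a sufficient condition. For $\Sigma=I_p$ it allows $L\le Cp$ for every constant $C$, provided $L=o(n)$, and it need not be sharp. We also do not know whether (4) can be replaced by a moment condition.

## Appendices

Let $Z$ be the $n\times m$ matrix with rows $Z_i^T$, and put $W_\epsilon=n^{-1/2}Z^T\epsilon$. We write $\mathbf 1$ for the vector of ones and $G$ for a standard normal vector. The symbol $|\cdot|$ is the Euclidean or Frobenius norm, $\|\cdot\|$ is the operator norm, and $|\cdot|_1$, $|\cdot|_\infty$ are entrywise norms. Positive constants $c,C$ do not depend on $n$, which is taken large. We use three facts.

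**(F1)** Poincaré inequalities tensorize. Under a Poincaré inequality with bounded constant, every 1-Lipschitz $g$ satisfies $\Pr(|g-\mathrm Eg|>u)\le Ce^{-cu}$ (Gromov and Milman, 1983). Hence $\Lambda_j(x)=\log\mathrm Ee^{xz_{1j}}$ has uniformly bounded derivatives of each fixed order near $0$.

**(F2)** For independent variables satisfying (4), if $|\nabla g|\le a_2$ and $|\nabla g|_\infty\le a_\infty$, then (Bobkov and Ledoux, 1997)
$$\Pr(|g-\mathrm Eg|>u)\le2\exp\{-c\min(u^2/a_2^2,\,u/a_\infty)\}.$$

**(F3)** For small $|x|$, the law of $z_{ij}$ tilted by $e^{xz}$ satisfies (4) with constant $4K$. Indeed, for bounded Lipschitz $g$, choose $a$ so that $(g-a)e^{xz/2}$ is centered. Then (4) gives
$$\mathrm E(g-a)^2e^{xz}\le2K\,\mathrm Eg'^2e^{xz}+\tfrac12Kx^2\,\mathrm E(g-a)^2e^{xz},$$
and the last term is absorbed when $Kx^2\le1$.

For a positive semidefinite $B$ with $\|B\|$ bounded away from one, put

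$$\Theta=B(I-B)^{-1},\qquad \ell(w)=\tfrac12w^TBw+\tfrac12\log\det(I-B),\qquad \Xi(\zeta)=\mathrm Ee^{\zeta\ell(G)}.$$

Then $e^\ell$ is the density of $N(0,I+\Theta)$ with respect to $N(0,I)$. As $u\to0$,

$$\log\Xi(1+u)=u\operatorname{tr}f(B)+\tfrac14u^2\operatorname{tr}\Theta^2+O(|u|^3\operatorname{tr}B^2). \tag{7}$$

The conditions of Theorem 1 persist when $L$ is decreased. It is therefore enough to prove $\Pr(\hat p\le\alpha)/\alpha\to1$ for an arbitrary admissible sequence $\alpha=e^{-L}$.

## Appendix A. Proof of (i) of Theorem 1

Bounded $L$ is covered by (ii), so we assume $L\to\infty$. Decrease $b$, now depending on $n$, until $L_\Sigma(b)=L$. Take $B=b\Gamma^T\Gamma/\lambda_1$ and $s^2=\operatorname{tr}\Theta^2/2$. Then $\operatorname{tr}f(B)=L$ and $s^2\asymp\operatorname{tr}B^2\asymp L$. Define

$$t_0=L-\log(s\sqrt{2\pi}),\qquad Y_\epsilon=\ell(W_\epsilon)-t_0,\qquad \hat F(y)=\Pr(Y_\epsilon\ge y\mid Z).$$

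Since $\sum_i|X_i|^2$ is invariant under sign changes, $\hat p=\hat F(Y_{\mathbf 1})$.

*A change of measure.* Fix $k\in\{0,1,2\}$. Let $\epsilon^0=\mathbf 1$, and let $\epsilon^1,\dots,\epsilon^k$ be independent Rademacher vectors. Write $W_a$, $Y_a$ and $\ell_a=\ell(W_a)$ for the quantities belonging to $\epsilon^a$. Put

$$\rho_{aa'}=n^{-1}\sum_i\epsilon^a_i\epsilon_i^{a'},\qquad \rho=\max_{a\ne a'}|\rho_{aa'}|,\qquad\kappa=(L/n)^{1/4},$$

with $\rho=0$ if $k=0$, and let

$$\mathcal A=\{\rho\le\kappa,\ \max_a|BW_a|\le\kappa\sqrt n/4\}.$$

The function $|BW_a|$ of $Z$ has mean $O(\sqrt L)$, and (F2) applies to it with $a_2=1$, $a_\infty=n^{-1/2}$. Together with Hoeffding's inequality for $\rho$, this gives

$$\Pr(\mathcal A^c)\le Ce^{-c\sqrt{nL}}=o(\alpha^j)\quad\text{for every fixed }j. \tag{A.1}$$

Let $\zeta_a=1+u_a/s$ with fixed real $u_a$, and let $\Theta_a=\zeta_aB(I-\zeta_aB)^{-1}$. Bayes' formula in the normal model gives

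$$\frac{e^{\zeta_a\ell(w)}}{\Xi(\zeta_a)}\,N(\zeta_aBw,\zeta_aB)(dh)=e^{h^Tw-|h|^2/2}\,N(0,\Theta_a)(dh). \tag{A.2}$$

Given $Z$ and the signs, draw independent $h_a\sim N(\zeta_aBW_a,\zeta_aB)$. Let $\omega$ be the conditional probability of

$$\mathcal E=\{\rho\le\kappa,\ \max_a|h_a|_\infty\le\kappa\sqrt n\}.$$

On $\mathcal A$ we have

$$1-\omega\le C\sum_j\exp(-c\kappa^2n/B_{jj})\le C(\kappa^2n)^{-2}\operatorname{tr}B^2\le C/n. \tag{A.3}$$

Put $x_{ij}=n^{-1/2}\sum_a\epsilon_i^ah_{aj}$, so that $|x_{ij}|\le3\kappa$ on $\mathcal E$. Let $P_h$ be the product law obtained by tilting each $z_{ij}$ by $e^{x_{ij}z}$. We write $\mathrm E_h$ and $\operatorname{Var}_h$ accordingly. Let $\mathbb Q$ be the law under which the signs are uniform, the $h_a\sim N(0,\Theta_a)$ are independent of them and of each other, and $Z\sim P_h$ on $\mathcal E$. Define

$$R=\sum_{i,j}\Lambda_j(x_{ij})-\frac12\sum_a|h_a|^2=\sum_{a<a'}\rho_{aa'}h_a^Th_{a'}+\sum_{i,j}\{\Lambda_j(x_{ij})-x_{ij}^2/2\},$$

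and let $M$ be the measure with density $e^R1_{\mathcal E}$ with respect to $\mathbb Q$. Square brackets denote integrals. By (A.2), every nonnegative function $\Psi$ of $Z$ and the signs satisfies

$$M[\Psi]=\mathrm E\Big\{\Psi\,\omega\prod_a\frac{e^{\zeta_a\ell_a}}{\Xi(\zeta_a)}\Big\}. \tag{A.4}$$

Under $P_h$, the entry $z_{ij}$ has mean $x_{ij}+O(x_{ij}^2)$ and variance $1+O(|x_{ij}|)$, and (F3) applies. For a set $D$ of rows, let $W_a^D$ and $\rho^D_{aa'}$ be the defining sums restricted to $i\in D$. Then, on $\mathcal E$,

$$\mathrm E_hW_a^D=\sum_{a'}\rho^D_{aa'}h_{a'}+e_a^D,\qquad |e_a^D|^2\le\frac Cn\sum_{a',j}h_{a'j}^4. \tag{A.5}$$

The last bound has $L^2(\mathbb Q)$ norm $O(L/n)$. Consequently,

$$1_{\mathcal E}\,\mathrm E_h|BW_a^D|^2\ \text{ has $L^2$ norm }O(L)\text{ under $\mathbb Q$, given the signs.} \tag{A.6}$$

**Lemma 1.** *We have $\mathbb Q[e^{2R}1_{\mathcal E}]\le C$, $M[|BW_a|^2]\le CL$, $M(\mathcal A^c)\to0$ and $M(\mathcal A)\to1$.*

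*Proof.* A union bound as in (A.3) gives $\mathbb Q(\mathcal E)\to1$. Let $\chi$ be a smooth even function that equals $1$ on $[-3,3]$ and $0$ outside $[-4,4]$. Put $\eta_j(x)=\{\Lambda_j(x)-x^2/2\}\chi(x/\kappa)$. Then

$$|\eta_j(x)+\eta_j(-x)|\le Cx^4,\qquad|\eta_j'(x)|\le Cx^2,\qquad|\eta_j''(x)|\le C\kappa .$$

Using $\eta_j$ in the second formula for $R$ extends $R$ beyond $\mathcal E$. Fix signs with $\rho\le\kappa$, and write $h_a=\Theta_a^{1/2}g_a$ with standard normal $g_a$. We have $\operatorname{Var}x_{ij}\le CB_{jj}/n$ and

$$\frac{\partial R}{\partial h_{aj}}=\sum_{a'\ne a}\rho_{aa'}h_{a'j}+n^{-1/2}\sum_i\epsilon_i^a\eta_j'(x_{ij}).$$

With expectations and derivatives taken in $g$, it follows that

$$|\mathrm ER|\le CL/n,\qquad \mathrm E|\nabla R|^2\le CL(\rho^2+1/n),\qquad\|\nabla^2R\|\le C\kappa. \tag{A.7}$$

The Maurey–Pisier inequality (Pisier, 1986) states that $\mathrm Ee^{u(R-\mathrm ER)}\le\mathrm Ee^{\pi^2u^2|\nabla R|^2/8}$. Since $|\nabla R|$ is $C\kappa$-Lipschitz, Gaussian concentration bounds the right side by $(1+o(1))\exp\{Cu^2L(\rho^2+1/n)\}$ for fixed $u$.

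The variables $\sqrt n\rho_{aa'}$, $a\ne a'$, are sub-Gaussian, and $L=o(n)$. Averaging over the signs therefore gives $\limsup\mathbb Q[e^{uR}1_{\mathcal E}]\le1$ for every real $u$. The cases $u=\pm1$ and the Cauchy–Schwarz inequality show that the mass of $M$ tends to one. The case $u=2$ and (A.6) give $M[|BW_a|^2]\le CL$. Finally, $M(\mathcal A^c)\le CL/(\kappa^2n)\to0$ by Markov's inequality. $\square$

Taking $\Psi=1_{\mathcal A}$ in (A.4), and using (A.3), Lemma 1 and (7), we get

$$\mathrm E\Big\{1_{\mathcal A}\prod_ae^{\ell_a}e^{u_a(\ell_a-L)/s}\Big\}\to\prod_ae^{u_a^2/2}.$$

From now on all $\zeta_a=1$. As measures for $Z$ and the signs, $M$ and $1_{\mathcal A}\prod_ae^{\ell_a}\cdot\Pr$ differ by $o(1)$ in total variation. Also $L-t_0=o(s)$. Hence, with $Y=(Y_0,\dots,Y_k)$,

$$Y/s\ \text{ converges weakly to }N(0,I_{k+1})\text{ under }M. \tag{A.8}$$

*A local limit theorem.* On $\mathcal E$, each of the $2^k$ patterns $(\epsilon_i^1,\dots,\epsilon_i^k)$ occurs in $2^{-k}n(1+O(\kappa))$ rows. Split the rows into three blocks, dividing each pattern as evenly as possible. Every block $D$ then has $\rho_{aa'}^D=\rho_{aa'}/3+O(1/n)$.

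**Lemma 2.** *On $\mathcal E$, for each block $D$ and all $t$ in a fixed bounded subset of $\mathbb R^{k+1}$,*

$$\big|\mathrm E_h(e^{\mathrm it^TY}\mid Z_i,\ i\notin D)\big|\le e^{-cL|t|^2}+Ce^{-c\sqrt L}.$$

*Proof.* We use the symmetrization of Götze (1979). Let $\sigma_a\in\{\pm1\}$ be the sign of the $a$th coordinate of $t$, for $a=0,\dots,k$. Choose disjoint $D_1,D_2\subset D$, each of size at least $n/30$, such that for all $a$ we have $\epsilon_i^a=1$ on $D_1$ and $\epsilon_i^a=\sigma_0\sigma_a$ on $D_2$. Put $V_l=n^{-1/2}\sum_{i\in D_l}Z_i$. Given the other rows,

$$t^TY=\sigma_0|t|_1V_1^TBV_2+F_1(V_1)+F_2(V_2)$$

for some real functions $F_1,F_2$. By the Cauchy–Schwarz inequality, the squared modulus of the conditional characteristic function is at most

$$\mathrm E_\xi\big|\mathrm E_{V_1}\exp(\mathrm i|t|_1\xi^TV_1)\big|,\qquad \xi=B(V_2-V_2'),$$

where $V_2'$ is an independent copy of $V_2$. We have $\mathrm E|\xi|^2\asymp L$. By (F1), $|\xi|^2\asymp L$ outside an event of probability $Ce^{-c\sqrt L}$.

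When $|\xi|^2\asymp L$, all the numbers $|t|_1\xi_j/\sqrt n$ tend to zero uniformly. The inner expectation is a product of characteristic functions evaluated at these numbers. The variables involved have variance at least $1/2$ and bounded third absolute moments. The product therefore has modulus at most $\exp(-c|t|^2|\xi|^2)$. $\square$

Esseen (1966) bounds the probability of any unit cube by a constant times the integral of the modulus of the characteristic function over $|t|\le1$. Thus Lemma 2 gives

$$P_h\big(Y\in y+[0,1]^{k+1}\mid Z_i,\ i\notin D\big)\le Cs^{-k-1}\quad\text{for all }y. \tag{A.9}$$

Let $v_\epsilon=\nabla_ZY_\epsilon=n^{-1/2}\epsilon(BW_\epsilon)^T$, and write $v_a=v_{\epsilon^a}$.

**Proposition 1.** (i) *For fixed nondegenerate intervals $J_0,\dots,J_k$ that are bounded below,*

$$\Pr(Y_a\in J_a,\ 0\le a\le k)=(1+o(1))\prod_{a=0}^k\Big(\alpha\int_{J_a}e^{-y}dy\Big).$$

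(ii) *If $k=2$ and the intervals are bounded, then $\mathrm E\{|\langle v_1,v_2\rangle|\,1(Y_a\in J_a,\ 0\le a\le2)\}=o(\alpha^3)$.*

*Proof.* (i) Let $g$ be continuous and integrable, with compactly supported Fourier transform. Fourier inversion, (A.8), Lemma 2 and dominated convergence give

$$(s\sqrt{2\pi})^{k+1}M[g(Y)]\to\int g.$$

As in Stone (1965), this implies that $(s\sqrt{2\pi})^{k+1}M(Y\in\cdot)$ converges vaguely to Lebesgue measure. By (A.9), the convergence extends to the integrand $\prod_ae^{-y_a}1_{J_a}(y_a)$. By (A.4),

$$\mathrm E\Big\{\omega\prod_a1_{J_a}(Y_a)\Big\}=e^{-(k+1)t_0}M\Big[\prod_ae^{-Y_a}1_{J_a}(Y_a)\Big].$$

Here $e^{-t_0}=\alpha s\sqrt{2\pi}$. The factor $\omega$ can be dropped by (A.1) and (A.3).

(ii) We have $|\langle v_1,v_2\rangle|\le|BW_1||BW_2|$, which has $L^2$ norm $O(L)$. So $\mathcal A^c$ contributes $o(\alpha^3)$. By (A.3) and (A.4), it remains to show that the corresponding $M$-integral is $o(s^{-3})$. Write

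$$\langle v_1,v_2\rangle=\rho_{12}\sum_{D,D'}S_{DD'},\qquad S_{DD'}=(W_1^D)^TB^2W_2^{D'},$$

where $D,D'$ range over the blocks. Each $S=S_{DD'}$ is free of at least one block. By (A.9) and Lemma 1, it suffices to prove $\mathbb Q[\rho^2S^21_{\mathcal E}]\to0$.

Fix the signs. The Poincaré inequality and (A.6) show that $1_{\mathcal E}\operatorname{Var}_hS$ has mean $O(L)$. Moreover,

$$\mathrm E_hS=(\mathrm E_hW_1^D)^TB^2\,\mathrm E_hW_2^{D'}+\frac1n\sum_{i\in D\cap D'}\sum_j\epsilon_i^1\epsilon_i^2(B^2)_{jj}\Lambda_j''(x_{ij}).$$

We expand the first term by (A.5) and take $L^2$ norms over $h$ on $\mathcal E$.

- The term $h_1^TB^2h_2$ has norm $O(\sqrt L)$.
- Every other term $h_a^TB^2h_{a'}$ has norm $O(L)$ and coefficient $O(\rho+1/n)$.
- The terms containing $e_1^D$ or $e_2^{D'}$ have norm $O(L/\sqrt n)$.

The double sum has norm $O(L\rho+L/\sqrt n)$, because $\Lambda_j''(x)=1+O(|x|)$. Thus $S^21_{\mathcal E}$ has conditional mean $O(L+L^2\rho^2+L^2/n)$. Since $\mathrm E\rho^2=O(1/n)$ and $\mathrm E\rho^4=O(1/n^2)$, we obtain $\mathbb Q[\rho^2S^21_{\mathcal E}]=O(L/n)\to0$. $\square$

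*Concentration inside a window.* Now take $k=0$. For a Borel set $\mathcal D$ of matrices, let $d(Z,\mathcal D)$ be the Frobenius distance from $Z$ to $\mathcal D$.

**Lemma 3.** (i) *If $M(\mathcal D)\ge c$, then $M(d(Z,\mathcal D)>u)\le Ce^{-cu}$.*

(ii) *For every $\mathcal D$ and every interval $J$ of length one,*

$$M(Z\in\mathcal D,\ Y_0\in J)\le Cs^{-1}M\big(d(Z,\mathcal D)\le1\big)^{1/2}.$$

*Proof.* (i) Normalize $M$, and write $h=\Theta^{1/2}g$. The density of $g$ is proportional to $\exp(-|g|^2/2+R)$ on a convex set. By (A.7) and the inequality of Brascamp and Lieb (1976), it has Poincaré constant at most $2$. For a function $F$ of $Z$,

$$|\nabla_h\mathrm E_hF|^2=|\operatorname{Cov}_h(F,W_0)|^2\le2\operatorname{Var}_hF .$$

Hence $\operatorname{Var}_MF\le CM[\operatorname{Var}_hF]\le CM[|\nabla F|^2]$, and (F1) applies.

(ii) Work under $P_h$. For an entry $e=(i,j)$, let $\Delta_e$ denote the increment when $z_e$ is replaced by an independent copy $z_e'$, and let $\mathrm E_e$ denote integration over $z_e$. Let $\phi$ take values in $[0,3]$, with slope one within distance one of $J$ and slope zero elsewhere. Then

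$$\Delta_eY_0\,\Delta_e\phi(Y_0)\ge1_J(Y_0)\min\{(\Delta_eY_0)^2,1\}.$$

Let $F\ge0$ be bounded and Lipschitz. By exchangeability,

$$\sum_e\mathrm E_h\big\{\Delta_eY_0\,\Delta_e(\phi(Y_0)F)\big\}=2\,\mathrm E_h\Big\{\phi(Y_0)F\sum_e(Y_0-\mathrm E_eY_0)\Big\}. \tag{A.10}$$

The Hoeffding decomposition of $Y_0$ has order two. So both $\mathrm E_h\{\sum_e(Y_0-\mathrm E_eY_0)\}^2$ and $\sum_e\mathrm E_h(\Delta_eY_0)^2$ are at most $4\operatorname{Var}_hY_0\le C\beta$, where $\beta=\mathrm E_h|BW_0|^2$. Also $\sum_e\mathrm E_h(\Delta_eF)^2\le C\mathrm E_h|\nabla F|^2$.

The increment $\Delta_e(\phi(Y_0)F)$ differs from $F\Delta_e\phi(Y_0)$ by at most $3|\Delta_eF|$. Hence (A.10) and the Cauchy–Schwarz inequality give

$$\mathrm E_h\{F1_J(Y_0)V\}\le C\beta^{1/2}\{\mathrm E_h(F^2+|\nabla F|^2)\}^{1/2},\qquad V=\sum_e\mathrm E_h\big(\min\{(\Delta_eY_0)^2,1\}\mid Z\big). \tag{A.11}$$

To bound $V$ below, write $\Delta_eY_0=a_e+b_e$ with

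$$a_e=n^{-1/2}(z_e'-z_e)(BW_0)_j,\qquad b_e=(2n)^{-1}B_{jj}(z_e'-z_e)^2.$$

We have $\min\{(a_e+b_e)^2,1\}\ge\frac12\min(a_e^2,1)-b_e^2$. By the Paley–Zygmund inequality, $P_h(|z_e'-z_e|\ge c\mid Z)\ge c$. Therefore

$$V\ge c\min(|BW_0|^2,n)-\sum_e\mathrm E_h(b_e^2\mid Z).$$

The last sum has mean $O(L/n)$. Also $\beta\ge cL$ and $\operatorname{Var}_h|BW_0|\le C$. The Markov and Chebyshev inequalities thus give $P_h(V<cL)\le C/L$. Splitting on this event and using (A.11),

$$\mathrm E_h\{F1_J(Y_0)\}\le CL^{-1}\beta^{1/2}\{\mathrm E_h(F^2+|\nabla F|^2)\}^{1/2}.$$

Take $F=(1-d(Z,\mathcal D))_+$ and integrate over $h$. The Cauchy–Schwarz inequality and $M[|BW_0|^2]\le CL$ finish the proof. $\square$

**Proof of (i) of Theorem 1.** Apply Proposition 1(i) with $k=0,1,2$ and use Chebyshev's inequality. For fixed intervals $J_0,J$ that are bounded below, this gives

$$\alpha^{-1}\Pr(Y_\epsilon\in J\mid Z)\to\int_Je^{-y}dy\quad\text{in probability, conditionally on }Y_0\in J_0. \tag{A.12}$$

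Fix $\eta\in(0,1)$. Given $Y_0\ge-3$, we have $\hat F(\eta)\le\alpha<\hat F(-\eta)$ with probability tending to one. On that event, $Y_0\ge\eta$ implies $\hat p\le\alpha$, and $\hat p\le\alpha$ implies $Y_0>-\eta$. By Proposition 1(i), and since $\eta$ is arbitrary,

$$\Pr(\hat p\le\alpha,\ Y_0\ge-3)=(1+o(1))\alpha. \tag{A.13}$$

It remains to treat $Y_0<-3$. Let $\mathcal S(Z)=\{\epsilon:Y_\epsilon\in[-2,0]\}$, and let $\mathcal G$ be the set of $Z$ for which

$$\Pr(\epsilon\in\mathcal S\mid Z)\ge3\alpha,\qquad \mathrm E\{|\langle v_1,v_2\rangle|\,1(\epsilon^1,\epsilon^2\in\mathcal S)\mid Z\}\le\delta_n^2\alpha^2 .$$

If $\delta_n\to0$ slowly enough, (A.12) and Proposition 1(ii) give $\Pr(Z\in\mathcal G\mid Y_0\in[0,1])\to1$. By (A.1), (A.3) and (A.4) with $k=0$, it follows that $M(Z\in\mathcal G,\ Y_0\in[0,1])\ge c/s$. Lemma 3(ii) now gives $M(d(Z,\mathcal G)\le1)\ge c$. By Lemma 3(i),

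$$M(d(Z,\mathcal G)>u)\le Ce^{-cu}. \tag{A.14}$$

Let $Z'\in\mathcal G$ and $Z\ne Z'$. Let $\mathcal S'$ consist of those $\epsilon\in\mathcal S(Z')$ with $\langle v_\epsilon(Z'),Z-Z'\rangle<-\delta_n|Z-Z'|$. With probabilities taken over $\epsilon$ only,

$$\delta_n\Pr(\mathcal S')\le\big|\mathrm E\{v_\epsilon(Z')1_{\mathcal S'}\}\big|\le\delta_n\alpha .$$

So $\mathcal S(Z')\setminus\mathcal S'$ has probability at least $2\alpha$. Since $Y_\epsilon$ is convex in $Z$, every $\epsilon$ in this set has $Y_\epsilon(Z)\ge-2-\delta_n|Z-Z'|$. The last inequality also holds on $\mathcal S(Z')$ when $Z=Z'$. Hence

$$\hat p\le\alpha\quad\text{implies}\quad Y_0\ge-2-\delta_nd(Z,\mathcal G).$$

By (A.3), (A.4), Lemma 3(ii) and (A.14),

$$\begin{aligned}\Pr(\hat p\le\alpha,\ Y_0<-3)&\le\Pr(\mathcal A^c)+2\sum_{j\ge3}e^{j+1-t_0}M\Big(Y_0\in[-j-1,-j),\ d(Z,\mathcal G)\ge\frac{j-2}{\delta_n}\Big)\\&\le o(\alpha)+C\alpha\sum_{j\ge3}e^{j-c(j-2)/\delta_n}=o(\alpha).\end{aligned}$$

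Together with (A.13), this proves the result. $\square$

## Appendix B. Proof of (ii) of Theorem 1

By monotonicity we may assume that $\alpha$ is bounded away from one. In this appendix put $L=1+\log(1/\alpha)$, which is still $o(n^{1/3})$. Let $B$ be the largest multiple of $\Gamma^T\Gamma$ with $\|B\|\le1$ and $\operatorname{tr}B^2\le L$. Choose $q$ with $q/L\to\infty$, $q\ge\log^2n$ and $q^3/n\to0$. Then $ne^{-cq}=o(\alpha)$. Define

$$U_Z(\epsilon)=\frac1n\sum_{k<i}\epsilon_i\epsilon_kZ_i^TBZ_k,\qquad Q=\tfrac12(G^TBG-\operatorname{tr}B),$$

and put $\hat F_Z(t)=\Pr(U_Z(\epsilon)\ge t\mid Z)$ and $H(t)=\Pr(Q\ge t)$. Then $\hat p=\hat F_Z(U_Z(\mathbf 1))$.

**Lemma 4.** *If $H(t)\ge e^{-3L}$ and $x\ge0$, then $H(t-x)\le e^{C(x+\sqrt x)}H(t)$.*

*Proof.* Put $\sigma=|B|$ and $b_1=\|B\|$. Either $b_1=1$ or $\sigma=\sqrt L$, so $\sigma\ge1$. The inequality of Carbery and Wright (2001) gives

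$$\Pr(|Q-u|\le x)\le C(x/\sigma)^{1/2}\quad\text{for all }u. \tag{B.1}$$

This proves the claim when $H(t)\ge1/2$. It remains to bound the hazard rate of $Q$ above its median.

Define $\varphi$ by $H(\varphi(y))=1-\Phi(y)$. Since $Q$ is a convex function of $G$, the map $t\mapsto\Phi^{-1}(1-H(t))$ is concave (Ehrhard, 1983). So $\varphi$ is convex. By (B.1), $\varphi'(y)\ge\varphi(0)-\varphi(-1)\ge c\sigma$ for $y\ge0$.

Separate the leading eigenvalue from $Q$ and apply Chebyshev's inequality to the rest. This gives $\varphi(y)\ge b_1(y^2-1)/2-\sigma$ for $y\ge0$. Also $\varphi(0)\le\sigma$. By convexity, $\varphi'(y)\ge b_1y/2-3\sigma$ for $y\ge1$. Combining the two lower bounds,

$$\varphi'(y)\ge c(\sigma+b_1y)\ge c(1+y),\qquad0\le y\le\sqrt{6L}.$$

The hazard rate at $\varphi(y)$ is at most $(1+y)/\varphi'(y)$, and is therefore bounded in this range. $\square$

Since $H$ is continuous, Lemma 4 also implies $H(t+x)/H(t)\to1$ as $x\to0$, uniformly in $n$ and in $t$ with $H(t)\ge e^{-L}$.

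**Lemma 5.** *If $H(t)\ge\alpha/2$ and $x_n\to0$, then $\Pr(U_Z(\epsilon)\ge t+x_n)=(1+o(1))H(t)$, uniformly over fixed sign vectors $\epsilon$.*

*Proof.* Fix $a\ge1$ and let $\psi(x)=1/(1+e^{-ax})$. Then $|\psi^{(j)}|\le Ca^j\psi$ for $j\le3$, and $\psi(x+y)\le e^{a|y|}\psi(x)$. Following Lindeberg, replace the rows $\epsilon_iZ_i$ one at a time by standard normal rows $G_i$.

At each step the statistic is $U_0+\xi^TV$. Here $V$ is the current row, and $\xi$ is $n^{-1}B$ times the sum of the other rows. By (F2), $|\xi|\le C\sqrt{q/n}$ outside an event of probability $2e^{-cq}$. When this bound holds, Taylor's formula and (F1) give

$$\mathrm E_V\psi(U_0+\xi^TV-u)=\psi(U_0-u)\{1+O((q/n)^{3/2})\}+\tfrac12\psi''(U_0-u)|\xi|^2$$

for either choice of $V$. Each step therefore multiplies the expectation by $1+O((q/n)^{3/2})$, up to an additive error $O(e^{-cq})$.

After all $n$ steps the statistic is distributed as $Q-(2n)^{-1}\sum_i(G_i^TBG_i-\operatorname{tr}B)$, with $G=n^{-1/2}\sum_iG_i$. By Bernstein's inequality, the subtracted term is at most $\sqrt{qL/n}=o(1)$ in modulus, outside an event of probability $2e^{-cq}$. Thus, uniformly in $u$,

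$$\mathrm E\psi(U_Z(\epsilon)-x_n-u)=(1+o(1))\,\mathrm E\psi(Q-u)+o(\alpha).$$

With $\eta=a^{-1/2}$ we have

$$\psi(x-\eta)-2e^{-a\eta}\psi(x)\le1(x\ge0)\le\psi(x+\eta)/\psi(\eta).$$

Finally, $\mathrm E\psi(Q-u)=\mathrm EH(u+\varsigma/a)$ for a standard logistic variable $\varsigma$. For $|u-t|\le\eta$, Lemma 4 shows that this divided by $H(t)$ tends to one as $a\to\infty$, uniformly in $n$. Letting $n\to\infty$ and then $a\to\infty$ completes the proof. $\square$

**Lemma 6.** *Let $\bar F=\mathrm E\hat F_Z$ and $\tau=Cq^{3/2}/\sqrt n$. For each $t$, with probability at least $1-Ce^{-cq}$,*

$$\bar F(t+2\tau)-Ce^{-cq}\le\hat F_Z(t)\le\bar F(t-2\tau)+Ce^{-cq}.$$

*Proof.* Call $Z$ regular if $\|ZB\|\le2\sqrt n$. This has probability tending to one, because

$$\mathrm E|B(Z^TZ/n-I)B|^2\le\mathrm E|BZ_1|^4/n\le CL^2/n.$$

Let $\mathcal G$ be any set of regular matrices with probability at least $1/3$. Apply (F2) to

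$$g(Z)=\inf\{|\Delta_1|/\sqrt q+|\Delta_2|_1/q:\ Z-\Delta_1-\Delta_2\in\mathcal G\}.$$

It gives $\Pr(|g-\mathrm Eg|>1)\le2e^{-cq}$, and hence $\mathrm Eg\le1$. So with probability at least $1-2e^{-cq}$ we can write $Z=Z'+\Delta_1+\Delta_2$, with $Z'\in\mathcal G$, $|\Delta_1|\le3\sqrt q$ and $|\Delta_2|_1\le3q$. Put $\Delta=\Delta_1+\Delta_2$. Then

$$U_Z(\epsilon)-U_{Z'}(\epsilon)=\frac1n\sum_{i\ne k}\epsilon_i\epsilon_k\big(\Delta_1BZ'^T+\Delta_2BZ'^T+\tfrac12\Delta B\Delta^T\big)_{ik}.$$

By Bonami's hypercontractive inequality, the $L^q$ norm of a Rademacher chaos of degree $d\le2$ is at most $q^{d/2}$ times its $L^2$ norm. With $d=2$, the first and third parts have $L^q$ norms $O(q^{3/2}/\sqrt n)$ and $O(q^3/n)$. For the second part, treat each entry of $\Delta_2$ separately with $d=1$. The columns of $Z'B$ have length at most $2\sqrt n$, so its norm is at most $2|\Delta_2|_1\sqrt{q/n}=O(q^{3/2}/\sqrt n)$. Hence $|U_Z(\epsilon)-U_{Z'}(\epsilon)|\le\tau$ for all but a fraction $e^{-q}$ of the sign vectors.

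Let $m(u)$ be a median of $\hat F_Z(u)$. Take for $\mathcal G$ the regular matrices with $\hat F_Z(u)\ge m(u)$, and then those with $\hat F_Z(u)\le m(u)$. With probability at least $1-4e^{-cq}$,

$$\hat F_Z(u-\tau)\ge m(u)-e^{-q},\qquad\hat F_Z(u+\tau)\le m(u)+e^{-q}.$$

Taking expectations gives $\bar F(u+\tau)-Ce^{-cq}\le m(u)\le\bar F(u-\tau)+Ce^{-cq}$. Now use $u=t\pm\tau$. $\square$

**Proof of (ii) of Theorem 1.** For small fixed $\eta>0$, choose $t_\pm$ with $H(t_\pm)=(1\mp\eta)\alpha$. By Lemmas 5 and 6, $\hat F_Z(t_+)\le\alpha<\hat F_Z(t_-)$ with probability $1-o(\alpha)$. Hence

$$\Pr(U_Z(\mathbf 1)\ge t_+)-o(\alpha)\le\Pr(\hat p\le\alpha)\le\Pr(U_Z(\mathbf 1)\ge t_-)+o(\alpha).$$

Apply Lemma 5 again and let $\eta\to0$. $\square$

## Appendix C. Proof of Theorem 2

Changing the sign of the first coordinate if necessary, assume $\gamma>0$. Let $y$ be the first column of $Z$, and put $w_\epsilon=\epsilon^Ty/\sqrt n$. Here $W_\epsilon$ is formed from the other columns only, and $B=\operatorname{diag}(\lambda_k/\lambda_1)_{k\ge2}$. Then $\operatorname{tr}f(B)=L_c$ and $\operatorname{tr}B^2\le4L$. The test is equivalent to the one based on $w_\epsilon^2/2+\ell(W_\epsilon)$. Let $\hat F$ be the tail function of this statistic given $Z$.

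Put $\alpha=e^{-L}$, $x=\{2(L-L_c)\}^{1/2}\asymp\sqrt L$ and $D=\gamma x^3/\sqrt n$. Then $D\to\infty$, $D=o(L)$ and $L^2/n=o(D)$. Fix $\eta\in(0,1/4)$ and define

$$v=1-(1-\eta)\gamma x/\sqrt n,\qquad t=L-\tfrac12\log L-(\tfrac12-\eta)D,$$

$$\mathcal W=\{w:\ |\ell(w)-L_c|\le C\sqrt L,\ |Bw|^2\le CL\}.$$

Chebyshev's and Markov's inequalities under $N(0,I+\Theta)$ show that, for large $C$,

$$\mathrm E\{e^{\ell(W_{\mathbf 1})}1(W_{\mathbf 1}\in\mathcal W)\}\ge1/2. \tag{C.1}$$

*The randomization tail is small when $y$ is short.* Condition on $y$ with $|y|^2\le nv$ and on $W_{\mathbf 1}=w\in\mathcal W$. For a given $\epsilon$, put $\rho=\epsilon^T\mathbf 1/n$. Then $\ell(W_\epsilon)$ is distributed as

$$(1-\rho^2)\ell(G)+\rho^2\ell(w)+\rho(1-\rho^2)^{1/2}w^TBG .$$

Put $\bar\rho=2\sqrt{L/n}$. We have $\Pr(|\rho|>\bar\rho)\le2e^{-2L}$. Also $\Pr(\ell(G)<-CL)\le e^{-2L}$, because $\mathrm Ee^{-\ell(G)}=\det(I-B^2)^{-1/2}\le e^{CL}$. Outside these events, the displayed variable is at most the larger of

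$$\xi_\pm=\ell(G)\pm\bar\rho\,w^TBG+CL^2/n .$$

These two variables have the same law and are independent of $\epsilon$.

Pinelis (1994) proved that $\Pr(\sum_ia_i\epsilon_i\ge u)\le C(1-\Phi(u))$ for $u\ge0$ and $\sum_ia_i^2\le1$. Hence $\Pr(w_\epsilon^2/2\ge u)\le Ce^{-u/v}(1+u_+)^{-1/2}$ for all real $u$. It follows that

$$\mathrm E\{\hat F(t)\mid y,W_{\mathbf 1}\}\le3e^{-2L}+Ce^{-t/v}\,\mathrm E\big\{e^{\xi_+/v}(1+(t-\xi_+)_+)^{-1/2}\big\}.$$

Write $1/v=1+\tau$, so that $\tau=(1-\eta+o(1))\gamma x/\sqrt n$. By (7) and completion of the square,

$$\log\mathrm Ee^{\xi_+/v}=\tau L_c+O(L^2/n).$$

After tilting by $e^{\xi_+/v}$, the vector $G$ is normal with covariance $(I-B/v)^{-1}$ and a mean of squared length $O(L^2/n)$. So $\xi_+$ then has mean $L_c+o(L)$ and variance $O(L)$. Since $t-L_c=(1+o(1))x^2/2$, Chebyshev's inequality gives

$$\begin{aligned}\mathrm E\{\hat F(t)\mid y,W_{\mathbf 1}\}&\le3e^{-2L}+CL^{-1/2}\exp\{-t-\tau(t-L_c)+O(L^2/n)\}\\&\le3\alpha^2+C\alpha\,e^{-\eta D/2+o(D)}=o(\alpha).\end{aligned} \tag{C.2}$$

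Thus $\hat F(t)\le\alpha$ with conditional probability tending to one, uniformly over such $y$ and $w$.

*A large negative mean makes $y$ short.* For $w\in\mathcal W$, put $u=\{2(t-\ell(w))\}^{1/2}=(1+o(1))x$. Tilt the entries of $y$ exponentially so that their mean is $-u/\sqrt n$. Under the tilted law, the Berry–Esseen theorem gives

$$\Pr(-u-1/u\le w_{\mathbf 1}\le-u)\ge c/u-C/\sqrt n\ge c'/u .$$

The tilted second moment is $1-(1+o(1))\gamma x/\sqrt n$. By Chebyshev's inequality, $|y|^2>nv$ therefore has tilted probability $O(1/L)=o(1/u)$.

On the displayed interval, the likelihood ratio of the original law to the tilted law is at least $c\exp\{-n\Lambda_1^*(-u/\sqrt n)\}$. Here $\Lambda_1^*(a)=a^2/2-\gamma a^3/6+O(a^4)$ is the Legendre transform of $\Lambda_1$. Hence, under the original law,

$$\Pr(w_{\mathbf 1}\le-u,\ |y|^2\le nv)\ge cL^{-1/2}\exp\{-t+\ell(w)-D/6-o(D)\}. \tag{C.3}$$

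If $w_{\mathbf 1}\le-u$ and $\hat F(t)\le\alpha$, then $\hat p\le\alpha$. The vectors $y$ and $W_{\mathbf 1}$ are independent, so (C.1), (C.2) and (C.3) give

$$\Pr(\hat p\le\alpha)\ge cL^{-1/2}e^{-t-D/6-o(D)}=c\,\alpha\,e^{(1/3-\eta-o(1))D}.$$

Since $\eta$ is arbitrary, the theorem follows. $\square$

## Appendix D. Proofs of the corollaries

**Proof of Corollary 1.** Since $f(x)\ge x^2/4$, we have $L_\Sigma(b)\ge b^2r/4$, which gives (i). As $b\uparrow1$, $f(bx)/f(x)\to1$ uniformly over $0<x\le\theta$, which gives (ii).

For (iii), take $\lambda_1=1$ and $\lambda_2=\dots=\lambda_p=\{(r_n-1)/(p-1)\}^{1/2}$, with $p/r_n\to\infty$. Then $r=r_n$ and $L_c=(1+o(1))(r_n-1)/4$. Apply Theorem 2 with a centered exponential first coordinate. $\square$

**Proof of Corollary 2.** Put $\alpha=\alpha_0/N$. Theorem 1 holds for arbitrary sequences of models, and hence uniformly over the true null hypotheses. A union bound proves (i) for $\hat p$.

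We have $L_\Sigma(b')\ge(b'/b)^2L_\Sigma(b)$ for $b<b'<1$. Using part (ii) of Theorem 1 when $L$ is bounded, we see that (6) remains true when a constant is added to $L$. Hence $\Pr(\hat p\le u)\le(1+o(1))u+o(\alpha)$, uniformly over $u\in[0,1]$.

The conditional probability that $\tilde p\le\alpha$ is $g(\hat p)$, where $g(u)=\Pr\{\mathrm{Bin}(J,u)\le\alpha(J+1)-1\}$. This function is nonincreasing, takes values in $[0,1]$, and has integral at most $\alpha$. So $\Pr(\tilde p\le\alpha)\le(1+o(1))\alpha$, which proves (i) for $\tilde p$.

In (ii), Theorem 2 gives $N\Pr(\hat p\le\alpha)\to\infty$, and independence completes the proof. $\square$
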